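# Uncoded Transmission Stays Minimax under Correlated Jamming near Matched Binary and Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unit-rate joint source-channel communication against a jammer that knows the encoder, observes the transmission and has an expected cost constraint. The encoder and the decoder share no randomness. Uncoded transmission is known to be optimal when the source, the jammer and the channel are exactly matched. We show that it remains exactly minimax after the matching is slightly broken. This holds for i.i.d. binary sources of small bias over a binary symmetric channel. It also holds for Gaussian sources with nearly white covariance over an AWGN channel, provided the SNR exceeds $16/3$ and the jammer's power lies in an explicit interval. The permitted mismatch does not depend on the blocklength, and every other encoder loses in proportion to its distance from an uncoded one. For biased binary sources and long blocks, no single jamming strategy enforces this value against all codes.

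## I. Introduction

This work asks what happens to a jammed Joint Source-Channel Communication (JSCC) system when it is moved slightly away from a matched one. Gastpar, Rimoldi and Vetterli [2] characterized the systems without a jammer in which uncoded transmission is optimal. Budkuley, Dey and Prabhakaran [1] gave matching conditions for a JSCC System with a Jammer (JSCCSJ), under which uncoded transmission and i.i.d. jamming form a Nash equilibrium. Their two examples are a uniform binary source over a binary symmetric channel and the Gaussian system of Başar [3].

Matching conditions are equalities, and an arbitrarily small change of the source can destroy them. A slightly biased binary source has redundancy, which a long code converts into lower distortion against the i.i.d. jammer of [1]. It is natural to ask whether a code can secure any such gain against a jammer that responds to it.

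Several other jamming models have been studied. Başar and Wu [4] determine minimax and maximin policies for a scalar Gaussian source. Akyol, Rose and Başar [5] give a matching condition for non-Gaussian sources under zero-delay coding. Kochman, Mazumdar and Polyanskiy [6] treat worst-case distortion under a hard limit on channel errors, and show that separation is suboptimal there. Vora and Kulkarni [7] prove asymptotic minimax theorems for a jammer that does not see the transmission. In some multiuser Gaussian problems without jamming, uncoded transmission is optimal on an open set of parameters [8], [9]. We know of no earlier determination of the minimax distortion over all block codes for the noisy, perturbed systems considered here.

In this paper, we show that a small amount of redundancy gives the user no gain at all. In a neighbourhood of each of the two examples, under the parameter conditions of Theorems 1 and 2, the minimax distortion equals that of uncoded transmission at every blocklength. The proof uses a *whitening attack*. The jammer privately simulates a noisy copy of the codeword, corrects its law to an exact product law, and only then adds further noise. This noise damages every nonlinear part of the code more than the linear part.

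The attack combines two known facts. Good codes have nearly i.i.d. outputs [10], and product noise contracts higher-degree functions faster, as in the tensorization of maximal correlation [11]. Testing one code at several noise levels is familiar from [12], [13]. We also use the argument of Friedgut, Kalai and Naor [14], [15], and Talagrand's inequality [16], which was applied to coding converses in [17].

Section II describes the model and Section III states the results. Sections IV and V treat the binary and the Gaussian system. Sections VI and VII contain a discussion and concluding remarks.

## II. System Model and Problem Statement

### A. The Communication Setup

An encoder $f$ maps a source block $S$ of length $n$ to a channel input $X$ of length $n$. A jamming strategy $\lambda$ maps $X$ to a jamming signal $J$. A decoder $g$ maps the channel output $Y$ to an estimate $\hat S$. All three maps may use independent private randomness. The jammer does not observe $S$, and the channel noise $Z$ is independent of $(S,X,J)$. We write $D(f,\lambda,g)$ for the expected distortion per letter.

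*The binary JSCCSJ.* The source is i.i.d. $\mathrm{Bern}(q)$ and $Y=X\oplus J\oplus Z$, where $Z$ is i.i.d. $\mathrm{Bern}(p)$. The distortion is Hamming distance, and the input is unconstrained. A strategy $\lambda$ is *feasible for $f$* if $\mathbb E\sum_jJ_j\le nP_J$.

*The Gaussian JSCCSJ.* The source is $S\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma=n$, and $Y=X+J+Z$ with $Z\sim\mathcal N(0,\sigma^2I)$. The distortion is squared error, and encoders satisfy $\mathbb E|X|^2\le nP_U$. A strategy $\lambda$ is *feasible for $f$* if $\mathbb E|J|^2\le nP_J$.

As in [1], the jammer's cost is constrained in expectation. The examples of [1] are $q=1/2$ and $\Sigma=I$.

### B. The Problem Statement

We seek the minimax distortion
$$\overline D_n=\inf_{f,g}\ \sup_{\lambda\text{ feasible for }f}D(f,\lambda,g).$$
Define
$$D_0=p+(1-2p)P_J\quad\text{(binary)},\qquad D_0=\frac{P_J+\sigma^2}{P_U}\quad\text{(Gaussian)}.$$
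The uncoded schemes $X=S,\ \hat S=Y$ and $X=\sqrt{P_U}\,S,\ \hat S=Y/\sqrt{P_U}$ have errors $J\oplus Z$ and $(J+Z)/\sqrt{P_U}$ respectively. Hence, for every source,
$$\overline D_n\le D_0.\tag{1}$$

In the parameter ranges considered below, the i.i.d. jammers of [1] and Shannon's converse give only
$$h(\overline D_n)\ge h(D_0)-\bigl(1-h(q)\bigr),\qquad \overline D_n\ge D_0(\det\Sigma)^{1/n},$$
where $h$ is the binary entropy in bits. These bounds fall short of $D_0$ as soon as $q\ne1/2$ or $\Sigma\neq I$.

**Definition (Distance from uncoded transmission).** For a binary encoder, let
$$\delta(f)=\min_{\tau,z}\frac1n\sum_j\Pr\{X_j\ne S_{\tau(j)}\oplus z_j\},$$
where $\tau$ ranges over permutations and $z$ over $\{0,1\}^n$. For a Gaussian encoder, let
$$\delta(f)=\min_{O}\frac1n\,\mathbb E\bigl|X/\sqrt{P_U}-OS\bigr|^2,$$
where $O$ ranges over orthogonal matrices.

## III. The Main Results

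**Theorem 1 (Binary system).** Let $0\le p<1/2$ and $0<P_J<1/2$. There are $\eta,c>0$, depending only on $p$ and $P_J$, such that the following holds whenever $|q-1/2|\le\eta$. For every $n$ and every encoder $f$, there is a strategy $\lambda$, feasible for $f$, with
$$D(f,\lambda,g)\ge D_0+c\,\delta(f)\qquad\text{for every decoder }g.\tag{2}$$
Moreover, $\lambda$ is causal: $J_j$ depends on $X$ only through $X_1,\dots,X_j$.

**Theorem 2 (Gaussian system).** Suppose that
$$\frac{\sigma^2}{P_U}<\min\Bigl\{\frac3{16},\ D_0(1-D_0)\Bigr\}.\tag{3}$$
There are $\eta,c>0$, depending only on $\sigma^2/P_U$ and $P_J/P_U$, such that the following holds whenever all eigenvalues of $\Sigma$ lie in $[1-\eta,1+\eta]$. For every $n$ and every encoder $f$, there is a strategy $\lambda$, feasible for $f$, that satisfies (2).

Together with (1), each theorem gives $\overline D_n=D_0$ for all $n$. It also shows that the minimax encoders are exactly those with $\delta(f)=0$.

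The jammer in (2) depends on the encoder. For a biased binary source this cannot be avoided.

**Proposition 3.** Let $p$ and $P_J$ be as in Theorem 1, and let $0<q<1/2$. There is $\gamma>0$ such that, for all large $n$, a code with a secret shared key has distortion at most $(1-\gamma)D_0$ against every jammer that meets the cost constraint. Also, for every strategy $\lambda$ that is feasible for all encoders, some deterministic code has $D(f,\lambda,g)\le(1-\gamma)D_0$.

In the proofs of the theorems, $\operatorname{avg}$ denotes the average over the $n$ coordinates and information is measured in nats. The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They never depend on $n$, the encoder or the source. The mismatch $\eta$ is chosen last.

## IV. The Binary JSCCSJ

Write the bits $0,1$ as $+1,-1$. By symmetry, assume $m=\mathbb ES_i=1-2q\ge0$. Throughout the proof of Theorem 1, $m$ is small enough in terms of $p$ and $P_J$. Negating a channel coordinate changes neither the game nor $\delta(f)$, so assume $\mu_j=\mathbb EX_j\ge0$.

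Let $\rho=1-2p$. The jammer replaces $X$ by a word $W$, and $Y_j=W_jZ_j$ with $\mathbb EZ_j=\rho$. It can therefore produce any output whose coordinates, given $X$ and its private variables, are independent with means in $[-\rho,\rho]$. For an attack, define
$$\Lambda=\operatorname{avg}\mathbb E[X_jY_j],\qquad\Gamma=\operatorname{avg}\mathbb E\bigl|\mathbb E[S_i\mid Y]\bigr|.$$
Its cost per letter is $(1-\Lambda/\rho)/2$, and the best decoder has distortion $(1-\Gamma)/2$. Put $\Lambda_0=\rho(1-2P_J)=1-2D_0$. We need an attack with $\Lambda=\Lambda_0$ and $\Lambda-\Gamma\ge c\,\delta(f)$.

### A. Memoryless Attacks

Fix four levels in $(0,\rho)$:
$$t=\frac{\Lambda_0+\rho}2,\qquad t'=\frac{\Lambda_0}2,\qquad s=\frac t4,\qquad r=\frac{\rho s}2.$$
For each level $u$, put
$$m_u=\frac mu,\qquad\kappa_u=\frac{u^2-m^2}{u(1-m^2)}=u+O(m^2).$$
Let $B_x$ be the law on $\{\pm1\}$ with mean $x$, and define
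$$\varphi(x)=\mathrm{KL}(B_x\|B_0)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad k_u(z)=\mathrm{KL}(B_{m_u+\kappa_uz}\|B_{m_u}).$$

Consider the channel that maps $x$ to an output of mean $m_u+\kappa_u(x-m)$. If the input has mean $m$, then the output has mean $m_u$, and the posterior mean of the input given the output $y$ is $uy$. The mutual information is then $\varphi(u)-\varphi(m)$. Every function on $\{\pm1\}$ is affine, so
$$k_u(x-m)=\varphi(u)-\varphi(m)+\alpha_u(x-m),\qquad x=\pm1.\tag{4}$$
Here $\alpha_u=O(m)$, because $\alpha_u$ is smooth in $m$ and vanishes at $m=0$ by symmetry.

For any observation $R$, let $\Theta(R)=\operatorname{avg}\mathbb E\bigl[(\mathbb E[S_i\mid R])^2\bigr]$. Since $|x|\le(x^2+u^2)/(2u)$,
$$\Gamma\le u+\frac{\Theta(Y)-u^2}{2u}.\tag{5}$$
The function $\varphi$ is convex in $x^2$, so $\varphi(x)\ge\varphi(u)+(x^2-u^2)/\ell_u$ with $\ell_u=2u/\varphi'(u)>0$. Independence of the source letters gives $I(S;R)\ge\sum_i\bigl(\mathbb E\varphi(\mathbb E[S_i\mid R])-\varphi(m)\bigr)$. Therefore
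$$\Theta(R)-u^2\le\ell_u\Bigl(\frac1nI(S;R)-\varphi(u)+\varphi(m)\Bigr).\tag{6}$$

For $u\in\{t,t'\}$, the attack $\mathsf A_u$ produces conditionally independent outputs with means $m_u+\kappa_u(X_j-m)$. It is realizable for small $m$, since $u<\rho$. Let $V$ denote the output of $\mathsf A_t$, and put
$$\beta_j=\mathbb E[X_j\mid V_1,\dots,V_{j-1}]-m.$$
Let $\Pi$ be the orthogonal projection in $L^2$ onto the span of $S_1-m,\dots,S_n-m$. We measure the encoder by
$$a=\operatorname{avg}|\mu_j-m|,\qquad b=\operatorname{avg}\mathbb E\beta_j^2,\qquad N=\operatorname{avg}N_j,\quad N_j=\|X_j-m-\Pi X_j\|_2^2.$$
All three vanish when $X=S$.

**Lemma 4.** The attack $\mathsf A_u$ has $\Lambda=u+O(ma)$. Further, $\Lambda-\Gamma\ge-Cma$ for $\mathsf A_{t'}$, and $\Lambda-\Gamma\ge cb-Cma$ for $\mathsf A_t$.

*Proof.* We have $\mathbb E[X_jY_j]=u+(m_u-\kappa_um)(\mu_j-m)$, which gives the first claim. Let $\Delta_u=\mathrm{KL}(P_Y\|B_{m_u}^{\otimes n})/n\ge0$. By (4),
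$$\frac1nI(S;Y)\le\frac1nI(X;Y)=\operatorname{avg}\mathbb E\,k_u(X_j-m)-\Delta_u\le\varphi(u)-\varphi(m)+Cma-\Delta_u.$$
Then (5) and (6) give $\Gamma\le u+Cma-c\Delta_u$. For $u=t$, the chain rule and Pinsker's inequality give $\Delta_t=\operatorname{avg}\mathbb E\,k_t(\beta_j)\ge\kappa_t^2b/2$. ∎

### B. The Whitening Attack

The jammer generates $V$ privately. Next it generates signs $U_j$, conditionally independent given $V$, with means
$$m_s+\frac{\kappa_s}{\kappa_t}\bigl(V_j-\mathbb E[V_j\mid V_1,\dots,V_{j-1}]\bigr).$$
These means have absolute value at most $1/2+O(m)$. Finally it produces outputs $Y_j$, conditionally independent given $U$, with means
$$m_r+\frac{\kappa_r}{\kappa_s}(U_j-m_s).$$
These have absolute value at most $\rho/2+O(m)$. The attack is thus realizable and causal.

**Lemma 5.** The whitening attack satisfies $\Lambda-\Gamma\ge cN-C(b+ma)$.

*Proof.* Put $\xi_j=X_j-m-\beta_j$ and $H_j=(V_i,U_i)_{i<j}$. The earlier $U_i$ are generated from the earlier $V_i$ and fresh randomness, so $\mathbb E[\xi_j\mid H_j]=0$. By construction,
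$$\mathbb E[U_j\mid S,X,H_j]=m_s+\kappa_s\xi_j.\tag{7}$$
Hence $\mathbb E[U_j\mid H_j]=m_s$. Thus $U$ is exactly i.i.d. with mean $m_s$, whatever the encoder.

*Step 1: the cost.* We have
$$\mathbb E[X_j\xi_j]=\mathbb E\xi_j^2=1-m^2-2m(\mu_j-m)-\mathbb E\beta_j^2.\tag{8}$$
By (7), $\mathbb E[X_jY_j]=m_r\mu_j+\kappa_r\mathbb E[X_j\xi_j]$. Therefore
$$\Lambda=r-\kappa_rb+O(ma).\tag{9}$$

*Step 2: the information in $U$.* The chain rule and (7) give
$$I(S;U)\le I(X;U)\le\sum_jI(X,H_j;U_j)=\sum_j\mathbb E\,k_s(\xi_j).$$
For $|z|\le2$ we have $|m_s+\kappa_sz|\le3/4$, so $k_s''$ is bounded on $[-2,2]$. By Taylor's theorem,
$$k_s(\xi_j)\le k_s(X_j-m)-k_s'(X_j-m)\,\beta_j+C\beta_j^2.$$
Write $k_s'(x-m)=\alpha+\alpha'(x-m)$ for $x=\pm1$. Here $\alpha'=O(1)$, and $\alpha=O(m)$ because $k_s'$ is odd when $m=0$. Also $\mathbb E\beta_j=\mu_j-m$ and $\mathbb E[(X_j-m)\beta_j]=\mathbb E\beta_j^2$. With (4), this gives $I(S;U)/n\le\varphi(s)-\varphi(m)+C(b+ma)$. By (6),
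$$\Theta(U)\le s^2+C(b+ma).\tag{10}$$

*Step 3: the linear part.* Expand $\mathbb E[S_i\mid U]$ in the orthonormal basis of products of the variables $(U_j-m_s)/\sqrt{1-m_s^2}$. Its constant term is $m$. Let $v_i$ be the sum of its squared coefficients of degree one. By (7),
$$\operatorname{avg}v_i=\frac{\kappa_s^2}{1-m_s^2}\cdot\frac1n\sum_{i,j}(\mathbb E[S_i\xi_j])^2=\frac{s^2-m^2}{1-m^2}\operatorname{avg}\|\Pi\xi_j\|_2^2.$$
Since $X_j-m=\xi_j+\beta_j$, we have $N_j\le2\|\xi_j-\Pi\xi_j\|_2^2+2\mathbb E\beta_j^2$. Combining this with (8),
$$\|\Pi\xi_j\|_2^2\le1-m^2+2m|\mu_j-m|-N_j/2.$$
Hence
$$\operatorname{avg}v_i\le(s^2-m^2)(1-N/2)+Cma.\tag{11}$$

*Step 4: the final noise.* The variables $S,U,Y$ form a Markov chain. The pairs $(U_j,Y_j)$ are i.i.d., and their correlation coefficient $\theta$ satisfies
$$\theta^2=\frac{\kappa_r^2(1-m_s^2)}{\kappa_s^2(1-m_r^2)}=\frac{r^2-m^2}{s^2-m^2}\le\frac14.$$
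Conditioning on $Y$ maps a basis function of $U$ of degree $k$ to $\theta^k$ times the corresponding orthonormal function of $Y$. Using (10) and (11),
$$\begin{aligned}\Theta(Y)-m^2&\le\theta^2(1-\theta^2)\operatorname{avg}v_i+\theta^4\bigl(\Theta(U)-m^2\bigr)\\&\le(r^2-m^2)\bigl(1-\tfrac38N\bigr)+C(b+ma).\end{aligned}$$
By (5), $\Gamma\le r-cN+C(b+ma)$. Together with (9), this proves the lemma. ∎

### C. Completing the Proof

We use the following consequence of hypercontractivity [15, Ch. 10]. If $F$ is a polynomial of degree at most two in independent signs, each taking both values with probability at least $1/4$, then $\|F\|_2\le C\|F\|_1$ for an absolute constant $C$.

**Lemma 6.** We have $a\le CN$ and $\delta(f)\le C(N+b)$.

*Proof.* We first show that each $j$ has an index $i(j)$ and a sign $z_j$ with
$$\epsilon_j:=\Pr\{X_j\ne z_jS_{i(j)}\}\le CN_j.\tag{12}$$
This is the theorem of [14]. We repeat the proof in [15] to cover biased inputs and randomized encoders. We may assume that $N_j$ is below a small absolute constant, since otherwise (12) is trivial.

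Let $\chi_i=(S_i-m)/\sqrt{1-m^2}$. Write $A=m+\Pi X_j=m+\sum_ic_i\chi_i$ and $w=\sum_ic_i^2\le1$. Since $A^2-1=(A-X_j)(A+X_j)$, we have $\|A^2-1\|_1\le3\sqrt{N_j}$. Thus $|m^2+w-1|\le3\sqrt{N_j}$, and so $w\ge1/2$.

Hypercontractivity gives $\|A^2-1\|_2^2\le CN_j$. The coefficient of $\chi_k\chi_l$ in $A^2$ is $2c_kc_l$ for $k<l$. If $i$ maximizes $c_i^2$, it follows that
$$w(w-c_i^2)\le\sum_{k\ne l}c_k^2c_l^2\le CN_j.$$
Hence $c_i^2\ge1/4$ and $\|X_j-m-c_i\chi_i\|_2^2\le CN_j$. For $m\le1/4$, the sign of $m+c_i\chi_i$ is $\operatorname{sign}(c_i)S_i$. Whenever $X_j$ differs from this sign, $|X_j-m-c_i\chi_i|\ge1$. This proves (12).

Since $\mu_j$ and $m$ are nonnegative, $|\mu_j-m|\le|\mu_j-z_jm|\le2\epsilon_j$. So $a\le CN$.

Call $j$ *good* if $\epsilon_j\le1/16$. At most $CNn$ indices are not good. Suppose $j'<j$ are good and $i(j')=i(j)$. Then $|\mathbb E[X_jX_{j'}]|\ge3/4$, while
$$\mathbb E[\beta_jV_{j'}]=\mathbb E[(X_j-m)V_{j'}]=t\,\mathbb E[X_jX_{j'}]+O(m).$$
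Hence $\mathbb E\beta_j^2\ge t^2/4$, and there are at most $Cbn$ such indices $j$. On the remaining good indices, $j\mapsto i(j)$ is injective. Extending it to a permutation gives $\delta(f)\le C(N+b)$. ∎

*Proof of Theorem 1.* At the start of the block, the jammer selects $\mathsf A_t$, $\mathsf A_{t'}$ or the whitening attack, with probabilities $w_1,w_2,w_3$. Revealing this choice can only help the decoder. So $\Lambda$ is the weighted average of its three values, and $\Gamma$ is at most the weighted average of its three values.

Let $\gamma=\min\{t-\Lambda_0,\Lambda_0-t'\}$ and take $w_3\le\gamma/8$. For small $m$, Lemma 4 shows that $\Lambda\le\Lambda_0-\gamma/2$ when $w_1=0$, and that $\Lambda\ge\Lambda_0+\gamma/2$ when $w_2=0$. As a function of $w_1$, $\Lambda$ is affine with slope at most $2$. So $\Lambda=\Lambda_0$ for some $w_1\ge\gamma/4$, and the cost is then exactly $P_J$.

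Fix the constant $w_3>0$ so small that the term $-Cw_3b$ from Lemma 5 cancels at most half of the term $c\gamma b/4$ from Lemma 4. Then
$$\Lambda-\Gamma\ge c(N+b)-Cma.$$
By Lemma 6, $a\le CN$, so the last term is absorbed when $m$ is small. The same lemma then gives $\Lambda-\Gamma\ge c\,\delta(f)$. ∎

### D. Proof of Proposition 3

We return to $\{0,1\}$ notation. The idea is to add a low-rate codeword to the source, which the receiver can detect because the source is biased. A random mask and permutation, as in [19], turn the jamming into random noise.

Choose $\omega_0\in(q,1/2)$. Then choose $\zeta$ with $q+(1-2q)\omega_0<\zeta<1/2$, and $0<\epsilon<1-h(\zeta)$. Let $M$ be the first $\ell=\lfloor\epsilon n\rfloor$ source bits, and let $S'$ be the source with those bits set to zero. The key consists of a uniform word $K$, a uniform permutation $\tau$ and uniform words $c(M')$, $M'\in\{0,1\}^\ell$, all independent. The encoder sends
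$$X=K\oplus\tau\bigl(S'\oplus c(M)\bigr).$$

The word $X$ is uniform and independent of $(S,\tau,c)$. The receiver computes $R=S'\oplus c(M)\oplus E$, where $E=\tau^{-1}(J\oplus Z)$. The error $E$ is independent of $(S,c)$ and is uniform given its weight $\omega n$. Also $\mathbb E\omega\le D_0$.

Say that $M'$ *passes* if $R\oplus c(M')$ has weight at most $\zeta n$. If exactly one $M'$ passes, the decoder outputs $M'$ followed by the last $n-\ell$ bits of $R\oplus c(M')$. Otherwise it outputs the zero word.

Some wrong $M'$ passes with probability at most $2^{\ell-n(1-h(\zeta))}=o(1)$. By Chebyshev's inequality for binomial and hypergeometric weights, the following then hold with probability $1-o(1)$, uniformly in $\omega$:

- If $\omega\le\omega_0$, then $M$ passes.
- If $M$ passes, the distortion is $(1-\epsilon)\omega+o(1)$.
- If $M$ does not pass, the distortion is $q+o(1)\le(q/\omega_0)\omega+o(1)$.

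The expected distortion is therefore at most $\max\{1-\epsilon,\,q/\omega_0\}D_0+o(1)$, uniformly over jammers. A strategy feasible for all encoders meets the cost constraint for uniform $X$. Against it, some value of the key does at least as well as the average. ∎

## V. The Gaussian JSCCSJ

Rescale the channel so that $P_U=1$. For random vectors, write $\langle A,B\rangle=\mathbb E[A^{\mathsf T}B]/n$ and $\|A\|^2=\langle A,A\rangle$. Let $\Pi$ project each coordinate onto the span of $S_1,\dots,S_n$.

Rotate the source so that $\Sigma=\operatorname{diag}(s_j)$. Using the polar decomposition, rotate the channel so that $K=\mathbb E[XS^{\mathsf T}]$ is symmetric and positive semidefinite. Then $O=I$ attains the minimum in $\delta(f)$. Put
$$e=X-S,\qquad\nu=\|e\|^2=\delta(f)\le2,\qquad\nu_1=\|\Pi e\|^2,\qquad\nu_2=\nu-\nu_1.$$
Let $\pi_j=\mathbb EX_j^2-s_j$ and $\bar\pi=\operatorname{avg}\pi_j$. The power constraint gives $\bar\pi\le0$ and $\operatorname{avg}|\pi_j|\le2$.

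The jammer can produce any output consisting of a vector of its choice plus independent Gaussian noises with variances at least $\sigma^2$. For an attack, put $L=\|X-Y\|^2$ and $M=\|S-\mathbb E[S\mid Y]\|^2$. The attack is feasible exactly when $L\le D_0$, and $M$ is the distortion of the best decoder. Expanding the squares,
$$M-L=-\bar\pi+2\langle e,Y\rangle-\|\mathbb E[S\mid Y]-Y\|^2.\tag{13}$$

### A. Memoryless Attacks

Fix $d$ with $d(1-d)>\sigma^2$. Put $t_j=1-d/s_j$ and $T=\operatorname{diag}(t_j)$. The attack $\mathsf A_d$ has output $V=TX+\tilde Z$, where $\tilde Z\sim\mathcal N(0,dT)$ is independent of $(S,X)$. It is realizable for small $\eta$. Let $Q=\mathcal N(0,\Sigma T)$ and $\Delta_d=\mathrm{KL}(P_V\|Q)/n$.

**Lemma 7.** The attack $\mathsf A_d$ satisfies
$$L=d+d^2\bar\pi+O(\eta),\tag{14}$$
$$\|\mathbb E[S\mid V]-V\|^2+2d\Delta_d\le\operatorname{avg}t_j\mathbb Ee_j^2,\tag{15}$$
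$$M-L\ge-\operatorname{avg}\frac d{s_j}\pi_j+2d\Delta_d.\tag{16}$$

*Proof.* Direct computation gives $\mathbb E(X_j-V_j)^2=d+(d/s_j)^2\pi_j$, which implies (14).

Let $P^\circ$ be the law of $(S,V)$ for the encoder $X=S$. Under $P^\circ$, the output $V$ has law $Q$, and $S$ given $V$ has law $\mathcal N(V,dI)$. Conditioning on $S$ and using convexity of divergence,
$$\mathrm{KL}(P_{S,V}\|P^\circ)\le\frac1{2d}\sum_jt_j\mathbb Ee_j^2.$$
Conditioning on $V$ instead, the same divergence equals $n\Delta_d+\mathbb E\,\mathrm{KL}\bigl(P_{S|V}\|\mathcal N(V,dI)\bigr)$. A law with mean $\mu$ has divergence at least $|\mu-v|^2/(2d)$ from $\mathcal N(v,dI)$. This proves (15).

Finally,
$$2\mathbb E[e_jV_j]=2t_j\mathbb E[e_jX_j]=t_j(\pi_j+\mathbb Ee_j^2).\tag{17}$$
Substituting (15) and (17) into (13) gives (16). ∎

### B. The Whitening Attack

From now on $V,T,t_j,Q$ and $\Delta$ refer to $d=1/4$, which is allowed by (3). Thus $t_j$ and $s_jt_j$ both equal $3/4+O(\eta)$. By (15), $\Delta\le2\nu$.

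Talagrand's inequality [16] states that any law $P$ can be coupled with a Gaussian law $Q$ of covariance at most $I$ so that the mean squared distance is at most $2\,\mathrm{KL}(P\|Q)$. The jammer generates $V$ privately and uses this coupling to generate from it a vector $U$ with
$$U\sim Q,\qquad\|U-V\|^2\le2\Delta.\tag{18}$$
Given parameters $\theta_j\in(0,1)$, it then produces $Y_j=\theta_jU_j+Z_j'$. Here the $Z'_j$ are independent centred Gaussian noises with variances $\theta_j(1-\theta_j)s_jt_j$.

**Lemma 8.** We have $\nu\le C(\nu_2+\Delta)$.

*Proof.* Let $H=\Sigma^{-1/2}K\Sigma^{-1/2}$, with eigenvalues $h_k\ge0$. Since $\Sigma^{-1/2}\Pi X=H\Sigma^{-1/2}S$, we have $n\nu_1\le(1+\eta)\sum_k(h_k-1)^2$.

Put $V'=T\Pi X+\tilde Z$. Then $\|V-V'\|^2\le\nu_2$, so $\|U-V'\|^2\le4\Delta+2\nu_2$. The vector $(\Sigma T)^{-1/2}U$ has covariance $I$, and $(\Sigma T)^{-1/2}V'$ has covariance
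$$B=I+T^{1/2}(H^2-I)T^{1/2}.$$
Let $b_k$ be the eigenvalues of $B$. Projecting both vectors on each eigenvector of $B$ and applying the triangle inequality in $L^2$ gives
$$\sum_k(\sqrt{b_k}-1)^2\le Cn(\nu_2+\Delta).$$

By Ostrowski's theorem [18, Theorem 4.5.9], congruence by $T^{1/2}$ multiplies each ordered eigenvalue of a symmetric matrix by a number between $\min t_j$ and $\max t_j$. So $b_k-1=\tau_k(h_k^2-1)$ with $\tau_k\in[1/2,1]$. In particular $\sqrt{b_k}\le\max\{1,h_k\}$, and
$$|\sqrt{b_k}-1|=\frac{\tau_k|h_k-1|(h_k+1)}{\sqrt{b_k}+1}\ge\frac{|h_k-1|}4.$$
Hence $\nu_1\le C(\nu_2+\Delta)$. ∎

**Lemma 9.** There is $\vartheta>0$, depending only on $\sigma^2$, with the following property. If $\eta\le\vartheta$ and $|\theta_j-1/2|\le\vartheta$ for all $j$, then the whitening attack is realizable and
$$M-L\ge-\operatorname{avg}(1-\theta_jt_j)\pi_j+c\nu-C\Delta.\tag{19}$$

*Proof.* The noise variances are $3/16+O(\vartheta)$, which exceeds $\sigma^2$ for small $\vartheta$ by (3). Write $\mathcal E=\vartheta\nu+\sqrt{\nu\Delta}$, and note that $\Delta=O(\mathcal E)$. By (17) and (18),
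$$2\langle e,Y\rangle=\operatorname{avg}\theta_jt_j\pi_j+\tfrac38\nu+O(\mathcal E).\tag{20}$$

Let $G=\mathbb E[S\mid U]-U$, which has mean zero. Since $S,V,U$ form a Markov chain, $\|G\|\le\|\mathbb E[S\mid V]-V\|+\|V-U\|$. By (15) and (18),
$$\|G\|^2\le\tfrac34\nu+O(\mathcal E).$$

Let $G_1$ be the projection of $G$ on the linear functions of $U$. Then $\sqrt n\,\|G_1\|$ is the Frobenius norm of
$$\mathbb E[(S-U)U^{\mathsf T}](\Sigma T)^{-1/2}=\Bigl(\mathbb E[Se^{\mathsf T}]\,T+\mathbb E[S(U-V)^{\mathsf T}]\Bigr)(\Sigma T)^{-1/2}.$$
For any random vector $A$, the squared Frobenius norm of $\mathbb E[SA^{\mathsf T}]$ is at most $(1+\eta)n\|\Pi A\|^2$. Therefore
$$\|G_1\|^2\le\tfrac34\nu_1+O(\mathcal E).$$

The pairs $(U_j,Y_j)$ are independent and jointly Gaussian, with squared correlations $\theta_j$ and $\mathbb E[U\mid Y]=Y$. Hence $\mathbb E[S\mid Y]-Y=\mathbb E[G\mid Y]$. Put $\theta=\max_j\theta_j$. Conditioning on $Y$ keeps the Hermite components of $G$ orthogonal, and multiplies the squared norm of a component of degree $k$ by at most $\theta^k$. So
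$$\|\mathbb E[S\mid Y]-Y\|^2\le\theta(1-\theta)\|G_1\|^2+\theta^2\|G\|^2\le\tfrac3{16}(\nu_1+\nu)+O(\mathcal E).$$

Together with (13) and (20), this gives
$$M-L\ge-\operatorname{avg}(1-\theta_jt_j)\pi_j+\tfrac3{16}\nu_2-C\mathcal E.$$
By Lemma 8, $\nu_2\ge c\nu-\Delta$. Also $\mathcal E\le2\vartheta\nu+\Delta/\vartheta$. Fixing $\vartheta$ small enough gives (19). ∎

### C. Completing the Proof

*Proof of Theorem 2.* By (3), we can choose $\gamma>0$ so that $d_\pm=D_0\pm4\gamma$ both satisfy $d(1-d)>\sigma^2$.

*Part A: $\bar\pi\le-\gamma$.* The jammer uses $\mathsf A_{D_0}$, which is feasible for small $\eta$ by (14). By (14) and (16),
$$M\ge D_0-D_0(1-D_0)\bar\pi-O(\eta)\ge D_0+c.$$
Since $\nu\le2$, this gives (2).

*Part B: $-\gamma<\bar\pi\le0$.* The jammer uses $\mathsf A_{1/4}$ with probability $w_0=\gamma/4$. It uses the whitening attack with a constant probability $w_1\in(0,\gamma/4]$ such that $Cw_1\le w_0/2$, where $C$ is the constant in (19). The remaining probability is split between $\mathsf A_{d_+}$ and $\mathsf A_{d_-}$ in the proportions $x$ and $1-x$.

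Let $\bar d(x)$ be the sum of the levels of the three memoryless attacks, each multiplied by its probability. Choose the parameters of the whitening attack by
$$\theta_jt_j=\frac38+\frac{\bar d(x)}{w_1}\Bigl(\frac1{s_j}-1\Bigr).$$
Then $\theta_j=1/2+O(\eta)$, so Lemma 9 applies for small $\eta$.

Reveal the selected attack to the decoder, and average (16) and (19). The divergence terms have a nonnegative sum. The coefficient of $-\pi_j$ is
$$\frac{\bar d(x)}{s_j}+w_1(1-\theta_jt_j)=\bar d(x)+\frac58w_1,$$
which is positive and does not depend on $j$. Since $\bar\pi\le0$, the mixture satisfies $M-L\ge c\nu$ for every $x$.

It remains to meet the budget. For small $\eta$, (14) gives $|L-d_\pm|\le2\gamma$ for $\mathsf A_{d_\pm}$. All four attacks have $0\le L\le4$, so the other two change the average by at most $4(w_0+w_1)\le2\gamma$. The mixture therefore has $L\le D_0$ at $x=0$ and $L\ge D_0$ at $x=1$. By continuity, $L=D_0$ for some $x$. This strategy is feasible and has $M\ge D_0+c\,\delta(f)$. ∎

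## VI. Discussion

Both theorems are exact because the gain and the loss from coding scale in the same way. In the binary system, an encoder gains at most $Cma\le CmN$ from the bias, and loses at least $cN$ to the mixed attack. Neither estimate has an additive error term. The loss therefore dominates for all encoders at once when $m$ is below a fixed threshold. In the Gaussian system the user can also shift power between coordinates, and the choice of the $\theta_j$ cancels that gain.

This optimality is of a different kind from matching. For $0<1/2-q\le\eta$ and large $n$, Theorem 1 lets the jammer force $D_0$ once the encoder is fixed. By Proposition 3, every strategy that is feasible for all encoders is held below $D_0$ by some code. So no such strategy is part of a saddle point. The same two results show that a secret key strictly lowers the distortion, by an amount that does not vanish with $n$.

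At the matched points, the theorems also bear on a remark in [1] that nonlinear equilibrium strategies might exist. Under the stated conditions, every minimax block encoder is a permutation with complementations in the binary system, and a scaled orthogonal map in the Gaussian system.

The results are local. We have not optimized $\eta$, and we do not determine the largest mismatch for which uncoded transmission is minimax. The jammer mixes attacks of different costs, so the proofs need the expected cost constraint and do not cover a hard constraint on each block. The bound $3/16$ in (3) comes from our choice of attack, and we do not know whether it is needed.

## VII. Conclusion

We determined the minimax distortion at every blocklength for binary systems with small source bias, and for Gaussian systems that satisfy (3) and have nearly white source covariance. Without shared randomness, and against a correlated jammer with an expected cost constraint, uncoded transmission is optimal in these systems. Every other encoder loses in proportion to its distance from it. Uncoded transmission thus remains minimax on a whole neighbourhood of the matched source.
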